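\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Rs}{\mathcal R^{\star}}
\newcommand{\Rind}{\mathcal R^{\star}_{\mathrm{ind}}}
\newcommand{\Rsh}{\mathcal R^{\star}_{\mathrm{sh}}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\Bal}{Bal}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Routing Trees and Dimension-Free Bounds on the Maximum Number of Linear Regions of Piecewise-Linear Kolmogorov--Arnold Networks}
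\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Su and Liu~\cite{su} found the exponent of $k$ in the maximum number of linear regions of a fixed, fully connected Kolmogorov--Arnold network (KAN) with $k$ affine segments per edge. The dependence on the architecture remained open. We determine it up to an absolute constant factor in the number of segments. On any directed acyclic graph $G$ with $k_e\geq4$ segments on edge $e$, we construct a KAN with at least $Z_G(2\mathbf k/5)$ regions and prove that none has more than $Z_G(850\,\mathbf k)$. Here $Z_G$ is the generating polynomial of the trees that route all inputs to the output, and the constants do not depend on the input dimension, width, or depth. For fully connected networks with widths $(n_0,\ldots,n_T)$, $n_0=d$, $n_T=1$, and any $k\geq2$, the maximum lies between $\prod_{\ell=1}^T(kn_\ell/12)^{\rho_{\ell-1}}$ and $\prod_{\ell=1}^T(12kn_\ell)^{\rho_{\ell-1}}$, where $\rho_\ell:=\min_{j\leq\ell}n_j$. If no hidden width is below $d$, independent knots give asymptotically at least $(d!)^{T-1}$ times as many regions as shared knots, and this gain is optimal up to $2^{O(dT)}$. The upper bounds come from a B\'ezout inequality for piecewise-linear systems whose constant is independent of the number of equations.
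\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network (KAN) carries a univariate function on each edge and adds the incoming values at each node~\cite{liu}. When the edge functions are continuous piecewise-linear (CPWL), the network divides its input space into linear regions~\cite{schoots}. The largest possible number of these regions has long been used to compare architectures~\cite{montufar,serra,goujon}.

Take a fully connected KAN with widths $\mathbf n=(n_0,\ldots,n_T)$, where $n_0=d$ and $n_T=1$, and with at most $k\geq2$ segments per edge. Put $\rho_\ell:=\min_{0\leq j\leq\ell}n_j$. Write $\Rind(\mathbf n,k)$ for the maximum region count when each edge has its own knots, and $\Rsh(\mathbf n,k)$ for the maximum when the edges leaving a node share their knots. Su and Liu~\cite[Theorems 4.5 and 4.7]{su} proved
\begin{align}
k^{\sum_{\ell=1}^T\rho_{\ell-1}}\leq\Rsh(\mathbf n,k)
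&\leq\prod_{\ell=1}^T\sum_{j=0}^{\rho_{\ell-1}}\binom{n_{\ell-1}}{j}(k-1)^j,\label{eq:su-sh}\\
k^{\sum_{\ell=1}^T\rho_{\ell-1}}\leq\Rind(\mathbf n,k)
&\leq\prod_{\ell=1}^T\sum_{j=0}^{\rho_{\ell-1}}\binom{n_{\ell-1}}{j}\bigl(n_\ell(k-1)\bigr)^j.\label{eq:su-ind}
\end{align}
This settles the exponent of $k$. However, for fixed $d,T$ and a common hidden width $n\to\infty$, the two sides of \eqref{eq:su-ind} differ by a factor of order $n^{2d(T-1)}$. The bounds do not show how much independent knots can gain. They also leave open the growth order for pruned networks, skip connections, and grids of unequal sizes.

Two observations close the gap. With independent knots, the value of a node can select which outgoing edge transmits a signal. One network can therefore route its inputs in every possible way, and each routing contributes its own regions. In the other direction, a level set of a node bends only at knots upstream of that node, which limits how many cells it can cross. We obtain the following results.

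\begin{itemize}
\item \textbf{A routing construction on every graph.}
Let $Z_G(\mathbf w)$ be the sum of $\prod_{e\in F}w_e$ over the trees $F$ that route all inputs of a graph $G$ to its output. With an even number $k_e$ of segments on each edge $e$, a single KAN attains at least $Z_G\bigl((k_e-2)_e\bigr)$ regions (Theorem~\ref{thm:lower}). The construction of~\cite{su} uses one such tree.

\item \textbf{A matching upper bound with an absolute constant.}
No KAN on $G$ has more than $Z_G(850\,\mathbf k)$ regions (Theorem~\ref{thm:upper}). Thus any improvement of the construction is worth no more than refining every grid by a fixed factor. The main tool is a weighted B\'ezout inequality (Theorem~\ref{thm:bezout}).

\item \textbf{The value of width, independent knots, and sparsity.}
For all $\mathbf n$ and $k\geq2$,
\[
\prod_{\ell=1}^T\Bigl(\frac{kn_\ell}{12}\Bigr)^{\rho_{\ell-1}}
\leq\Rind(\mathbf n,k)\leq
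\prod_{\ell=1}^T(12kn_\ell)^{\rho_{\ell-1}}.
\]
Up to the constants, sharing knots replaces $n_\ell$ by $n_\ell/\rho_\ell$, a factorial loss in every hidden layer (Corollary~\ref{cor:sharing}). The separation between KANs and rectified linear unit (ReLU) networks proved in~\cite{su} for dense parameter counts keeps exactly the same order when both models may be sparse (Theorem~\ref{thm:sparse}).
\end{itemize}

\section{Related Work}

Mont\'ufar et al.~\cite{montufar} obtained lower bounds for deep ReLU networks by assigning a group of neurons to each coordinate and folding that coordinate repeatedly. Telgarsky~\cite{telgarsky} used the univariate rule that piece counts add under sums and multiply under composition. Serra et al.~\cite{serra} refined the layer-by-layer upper bounds by tracking ranks, and Cai et al.~\cite{cai} adapted this method to randomly pruned networks. Hanin and Rolnick~\cite{hanin} bounded the expected number of activation patterns of random ReLU networks. We use three standard devices that also appear in their work: generic biases, the comparison of patterns with linear regions, and counting cells through their vertices. Goujon et al.~\cite{goujon} proved upper and lower bounds for general CPWL activations. Their lower bound uses one spline per neuron, which corresponds to shared knots. They also noted that sorting $d$ numbers creates $d!$ regions. Our construction for small $k$ exploits the same permutation symmetry, through sums of the kind used by Zaheer et al.~\cite{zaheer}.

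Khovanskii~\cite{khovanskii} bounded the number of real solutions of a system by deleting an equation and applying Rolle's theorem along the remaining curve. Our B\'ezout inequality follows this idea in spirit, but deletes many equations at once and uses a potential to keep the constant independent of the dimension. Bihan~\cite{bihan} proved sharp solution counts for tropical polynomial systems in terms of their numbers of monomials. Those systems describe corner loci of convex functions, whereas ours describe zeros of nonconvex compositions. To pass from a product of weighted degrees to a permanent, we use convex duality and the inequality of Gurvits and Samorodnitsky~\cite{gs}, which rests on a theorem of Schrijver~\cite{schrijver}.

For KANs, Schoots et al.~\cite{schoots} gave the upper bound $k^{\sum_\ell n_{\ell-1}n_\ell}$. The closest work is that of Su and Liu~\cite{su}, from whom we take the two knot models, the effective dimensions $\rho_\ell$, and the parameter-budget comparison. Their lower bound folds coordinates and averages them along one fixed tree, with all other edges set to zero. Their upper bound lets each layer cut every existing cell as finely as its rank permits. We replace both arguments.

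\section{Preliminaries}

This section sets up the circuits used in the upper bound and defines KANs on graphs. All proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Mathematical Tools}

We write $[m]:=\{1,\ldots,m\}$ and $\sigma(t):=\max\{0,t\}$. Logarithms have base $\eu$, and $\per$ denotes the permanent.

\begin{definition}[Linear region]
A function $f:\R^d\to\R$ is CPWL if it is continuous and affine on each of finitely many convex polyhedra that cover $\R^d$. As in~\cite{su}, a linear region is a maximal nonempty connected open set on which $f$ is affine.
\end{definition}

\begin{definition}[ReLU circuit]\label{def:circuit}
A ReLU circuit on $\R^N$ is a finite ordered set $\mathcal N$ of gates. Each gate $g$ has a set $A(g)$ of earlier gates, called its ancestors, and computes
\[
h_g(x)=\langle a_g,x\rangle+\sum_{g'\in A(g)}c_{gg'}\,\sigma(h_{g'}(x))+b_g .
\]
Coefficients may be zero. We require the following.
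\begin{enumerate}
\item If $g'\in A(g)$, then $A(g')\subseteq A(g)$.
\item If $A(g)=\varnothing$, then $h_g(x)=x_j+b_g$ for some $j$. Such a gate is called \emph{basic} for $x_j$.
\item If $A(g)\neq\varnothing$ and $(a_g)_j\neq0$, then $A(g)$ contains a basic gate for $x_j$.
\end{enumerate}
For a set $S$ of $N$ gates, $D(S)$ is the number of common zeros of the functions $h_g$, $g\in S$.
\end{definition}

For $\varepsilon\in\{-1,0,1\}^{\mathcal N}$, define affine functions $h_g^\varepsilon$ recursively by replacing $\sigma(h_{g'})$ with $h^\varepsilon_{g'}$ if $\varepsilon_{g'}=1$, and with $0$ otherwise. The function $h_g^\varepsilon$ depends only on $\varepsilon|_{A(g)}$. If $\varepsilon$ is the vector of signs of the gates at $x$, then $h_g^\varepsilon(x)=h_g(x)$ for all $g$.

\begin{definition}[Generic circuit]
A circuit is generic if, for every $\varepsilon$, any subfamily of $(h_g^\varepsilon)_{g\in\mathcal N}$ with a common zero has linearly independent gradients.
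\end{definition}

\begin{lemma}[Generic biases]\label{lem:generic}
With the other coefficients fixed, a circuit is generic for all bias vectors $(b_g)$ outside a finite union of hyperplanes.
\end{lemma}

We quote the following inequality from \cite[Theorem 1.2]{gs}. Terms of the form $0\log(\cdot)$ are zero.

\begin{proposition}[Permanent inequality]\label{prop:gs}
If $M$ is a nonnegative square matrix and $B$ is a doubly stochastic matrix of the same size, then
\[
\log\per M\geq\sum_{i,j}\Bigl[B_{ij}\log\frac{M_{ij}}{B_{ij}}+(1-B_{ij})\log(1-B_{ij})\Bigr].
\]
\end{proposition}

\subsection{Piecewise-Linear KANs}

Let $G=(V,E)$ be a finite directed acyclic graph without parallel edges or isolated nodes. Its sources form the input set $I$, with $|I|=d\geq1$. Its sinks are the outputs, and the other nodes form the hidden set $H$. Unless stated otherwise there is exactly one output $o$. Every edge then lies on a path from an input to $o$.

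\begin{definition}[CPWL KAN on a graph]
Let $\mathbf k=(k_e)_{e\in E}$ be integers with $k_e\geq2$. A KAN on $(G,\mathbf k)$ assigns to each edge a function
\begin{equation}\label{eq:edge}
\phi_e(t)=\alpha_e+\beta_et+\sum_{i=1}^{k_e-1}c_{e,i}\,\sigma(t-\tau_{e,i}).
\end{equation}
The numbers $\tau_{e,i}$ are its \emph{listed knots}. The node values are $z_i(x)=x_i$ for $i\in I$ and $z_v(x)=\sum_{uv\in E}\phi_{uv}(z_u(x))$ otherwise. We denote by $\Rs(G,\mathbf k)$ the maximum number of linear regions of $f=z_o$.
\end{definition}

The functions \eqref{eq:edge} are exactly the univariate CPWL functions with at most $k_e$ segments. If $G$ is the fully connected layered graph with widths $\mathbf n$ and all $k_e=k$, then $\Rs(G,\mathbf k)=\Rind(\mathbf n,k)$. Requiring all edges leaving a node to have the same listed knots gives $\Rsh(\mathbf n,k)$.

\begin{definition}[Pattern]
A pattern of a KAN is a vector $\bigl(\sgn(z_u(x)-\tau_{uv,i})\bigr)_{uv,i}$ that has no zero entry, for some $x\in\R^d$. We call $x$ a witness of the pattern.
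\end{definition}

By continuity, a sufficiently small change of the parameters destroys no pattern.

\begin{lemma}[Patterns and regions]\label{lem:patterns}
\textup{(a)} If a KAN has $M$ patterns, then some KAN with the same graph and listed knots has at least $M$ linear regions.
\textup{(b)} If a KAN on $(G,\mathbf k)$ has $M$ linear regions, then some KAN on $(G,\mathbf k)$ has at least $M$ patterns.
\end{lemma}

\begin{definition}[Routing tree]
A routing tree is a set $F\subseteq E$ that is a union of $d$ directed paths, one from each input to $o$, and contains at most one edge leaving each node. The routing polynomial of $G$ is
\[
Z_G(\mathbf w):=\sum_{F\text{ routing tree}}\ \prod_{e\in F}w_e .
\]
\end{definition}

\begin{example}
For $\mathbf n=(2,2,1)$, the two inputs go either to different hidden nodes or to the same one. With all weights equal to $w$, this gives $Z_G=2w^4+2w^3$.
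\end{example}

\begin{definition}[Comb]
For $k\geq2$, put $k^-:=2\lfloor k/2\rfloor-2$. A $k$-comb on a compact interval $J$ vanishes outside $J$ and consists on $J$ of $k^-$ \emph{slanted segments}, which alternately rise from $0$ to $1$ and fall from $1$ to $0$. It is the zero function if $k^-=0$. A $k$-comb has at most $k$ segments.
\end{definition}

\section{Maximum Number of Linear Regions of CPWL KANs}

We begin by counting solutions of piecewise-linear systems, including those given by one KAN layer. From this count we derive upper bounds for whole networks. We then give the constructions that match them.

\subsection{Piecewise-Linear Systems and One KAN Layer}

Give each variable $x_j$ of a circuit a weight $s_j>0$ and each gate a weight $r_g>0$. Write $r(S):=\sum_{g\in S}r_g$. The weights are \emph{admissible} if every basic gate for $x_j$ has weight $s_j$ and
\[
r_g\geq12\,r(A(g))\qquad\text{for every gate }g.
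\]

\begin{theorem}[Weighted B\'ezout inequality]\label{thm:bezout}
In a generic ReLU circuit on $\R^N$ with admissible weights, every set $S$ of $N$ gates satisfies
\[
D(S)\leq\frac{\prod_{g\in S}r_g}{\prod_{j=1}^Ns_j}.
\]
\end{theorem}

\begin{remark}
With all $s_j=1$, the weight $r_g$ acts as a degree, and the number of solutions is at most the product of the degrees. The degree of a gate can be computed from its own ancestors alone. It does not depend on $N$ or on the other equations.
\end{remark}

For one layer, consider the system $\sum_{j=1}^N\phi_{ij}(x_j)=y_i$, $i\in[N]$. Call a solution nondegenerate if every $\phi_{ij}$ is affine near $x_j$ and the Jacobian is invertible.

\begin{proposition}[Preimages under one KAN layer]\label{prop:layer}
If $\phi_{ij}$ may have $k_{ij}\geq2$ segments, then the maximum number of nondegenerate solutions lies between $\per(k_{ij}^-)$ and $\per(12\eu\,k_{ij})$.
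\end{proposition}

\begin{remark}
For $k_{ij}=k\geq4$ the maximum is $N!\,\Theta(k)^N$. With shared knots it is at most $k^N$, because the layer then has at most $k^N$ cells. This is the source of the factorial gain below.
\end{remark}

\subsection{Upper Bounds on the Maximum Number of Linear Regions}

\begin{lemma}[Weighted pattern count]\label{lem:weighted}
Let $G$ have any number of outputs. Choose $s_u>0$ for $u\in I\cup H$, and put $t_v:=12\sum_{uv\in E}k_{uv}s_u$ for $v\in H$. The number of patterns of any KAN on $(G,\mathbf k)$ is at most
\[
\frac{\bigl(2\sum_{uv\in E}k_{uv}s_u\bigr)^d}{d!\,\prod_{i\in I}s_i}
\prod_{v\in H:\ s_v<t_v}\frac{13\,t_v}{s_v},
\]
where the sum in the numerator runs over all edges.
\end{lemma}

\begin{remark}
A node with $s_v<t_v$ is treated as a new variable together with a new equation. This is how the bound detects bottlenecks. Optimizing over $s$ gives the first part of the next theorem.
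\end{remark}

\begin{theorem}[Upper bounds]\label{thm:upper}
\textup{(a)} For every $G$ and $\mathbf k$,
\[
\Rs(G,\mathbf k)\leq Z_G(850\,\mathbf k).
\]
\textup{(b)} For every $\mathbf n$ and $k\geq2$,
\[
\Rind(\mathbf n,k)\leq\prod_{\ell=1}^T(12kn_\ell)^{\rho_{\ell-1}}.
\]
\end{theorem}

\subsection{Matching Lower Bounds on the Maximum Number of Linear Regions}

Write $\mathbf k^-:=(k_e^-)_{e\in E}$. For $p\geq q\geq1$, let $\Bal(p,q):=p!/(p_1!\cdots p_q!)$, where $p_1,\ldots,p_q\in\{\lfloor p/q\rfloor,\lceil p/q\rceil\}$ have sum $p$.

\begin{theorem}[Lower bounds]\label{thm:lower}
\textup{(a)} For every $G$ and $\mathbf k$,
\[
\Rs(G,\mathbf k)\geq Z_G(\mathbf k^-).
\]
\textup{(b)} For every $\mathbf n$ and $k\geq2$,
\[
\Rind(\mathbf n,k)\geq
\prod_{\ell=1}^T\Bal(\rho_{\ell-1},\rho_\ell)
\Bigl(\Bigl\lfloor\frac{n_{\ell-1}}{\rho_{\ell-1}}\Bigr\rfloor(k-1)\Bigr)^{\rho_{\ell-1}}
\geq\prod_{\ell=1}^T\Bigl(\frac{kn_\ell}{12}\Bigr)^{\rho_{\ell-1}}.
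\]
\end{theorem}

\begin{remark}
In (a), the edges leaving a node carry combs on disjoint intervals, so at most one of them is nonzero at any input. Every routing tree occurs as the set of nonzero edges, with every choice of slanted segments. A nonzero comb needs four segments. Part (b) uses symmetric layers instead and works with a single knot per edge.
\end{remark}

\begin{corollary}[Uniform bounds on every graph]\label{cor:tight}
If all $k_e\geq4$, then
\[
Z_G(2\mathbf k/5)\leq\Rs(G,\mathbf k)\leq Z_G(850\,\mathbf k).
\]
For fixed $G$ and all $k_e=k\to\infty$, we have $\Rs(G,\mathbf k)=\Theta_G(k^{\nu(G)})$, where $\nu(G)$ is the largest number of edges in a routing tree.
\end{corollary}

\begin{example}
Counting ranks layer by layer can give the wrong exponent. Take inputs $x,y$ and edges $xa$, $yb$, $ac$, $bc$. Join each of $c,x,y$ to each of two further nodes $u,v$, and join $u,v$ to $o$. The stages $\{x,y\}$, $\{a,b\}$, $\{c\}$, $\{u,v\}$ can have ranks $2,2,1,2$, which gives $O(k^7)$. A routing tree with seven edges would contain every node. It would then use $xa$ and $yb$, so both $u$ and $v$ would have to be entered from $c$, which is impossible. The tree $\{xa,yb,ac,bc,cu,uo\}$ has six edges, and the true order is $\Theta(k^6)$.
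\end{example}

\section{Comparison with Existing KAN Bounds and ReLU Networks}

We now measure how far the results of~\cite{su} can be improved. For a common hidden width $n\geq d$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
\Rind(\mathbf n,k)=\Theta_{d,T}\bigl(n^{d(T-1)}k^{dT}\bigr)
\]
uniformly in $n$ and $k$. Each side of \eqref{eq:su-ind} therefore misses the truth by a factor of order $n^{d(T-1)}$. The difference between the two knot models lies in the dependence on $d$. Let $\Sur(p,q)$ be the number of surjections from $[p]$ to $[q]$.

\begin{corollary}[Independent versus shared knots]\label{cor:sharing}
For every $\mathbf n$ and $k\geq2$,
\[
\prod_{\ell=1}^T\Bigl(\frac{\rho_\ell}{33}\Bigr)^{\rho_{\ell-1}}
\leq\frac{\Rind(\mathbf n,k)}{\Rsh(\mathbf n,k)}\leq
\prod_{\ell=1}^T(24\rho_\ell)^{\rho_{\ell-1}}.
\]
For fixed $\mathbf n$,
\[
\liminf_{k\to\infty}\frac{\Rind(\mathbf n,k)}{\Rsh(\mathbf n,k)}\geq\prod_{\ell=1}^T\Sur(\rho_{\ell-1},\rho_\ell).
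\]
\end{corollary}

\begin{remark}
If all hidden widths are at least $d$, the last product is $(d!)^{T-1}$, and the ratio never exceeds $(d!)^{T-1}2^{O(dT)}$. For $T\geq2$, a shared grid must be refined by a factor of order $d^{1-1/T}$ to make up for this loss.
\end{remark}

\begin{example}
For $\mathbf n=(d,\ldots,d,1)$, \eqref{eq:su-sh} gives $\Rsh=k^{dT}$, whereas Theorem~\ref{thm:lower}(b) gives $\Rind\geq(d!)^{T-1}(k-1)^{dT}$. For $\mathbf n=(10,10,10,1)$ and $k=10$, the lower bound rises from $10^{30}$ to more than $5\cdot10^{41}$. For these narrow architectures the upper bound in \eqref{eq:su-ind} is smaller than ours, and our construction shows that it is sharp up to $2^{O(dT)}$.
\end{example}

Su and Liu~\cite[Theorem 5.6]{su} also compared fully connected models with at most $\Lambda$ parameters, charging $2k$ for each KAN edge and counting zero weights. For fixed $d,T$, they found maximum region counts of order $\Lambda^{dT}$ for $T$ KAN layers and $\Lambda^{d\lceil T/2\rceil}$ for $T$ hidden ReLU layers. One might expect the gap to change when absent edges cost nothing.

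Let $\mathcal R^{\mathrm{sp}}_{\mathrm{KAN}}(d,T,\Lambda)$ be the maximum of $\Rs(G,\mathbf k)$ over all graphs with $d$ inputs and at most $T$ edges on each path, subject to $2\sum_ek_e\leq\Lambda$. Let $\mathcal R^{\mathrm{sp}}_{\mathrm{ReLU}}(d,T,\Lambda)$ be the maximum region count of ReLU networks with $d$ inputs, arbitrary acyclic connections, an affine scalar output, at most $T$ ReLU neurons on each path, and at most $\Lambda$ nonzero weights.

\begin{theorem}[Comparison under sparse parameter budgets]\label{thm:sparse}
For fixed $d,T$ and $\Lambda\to\infty$,
\[
\mathcal R^{\mathrm{sp}}_{\mathrm{KAN}}(d,T,\Lambda)=\Theta_{d,T}\bigl(\Lambda^{dT}\bigr),\qquad
\mathcal R^{\mathrm{sp}}_{\mathrm{ReLU}}(d,T,\Lambda)=\Theta_{d,T}\bigl(\Lambda^{d\lceil T/2\rceil}\bigr).
\]
\end{theorem}

\begin{remark}
Pruning, skip connections, and unequal grids thus leave the ratio $\Lambda^{d\lfloor T/2\rfloor}$ unchanged. The ReLU exponent arises because a path is determined by every second edge on it.
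\end{remark}

\section{Conclusion}

With at least four segments per edge, the maximum region count of a CPWL KAN on any graph equals $Z_G(c\,\mathbf k)$ for some $c\in[2/5,850]$. For fully connected networks it equals $\prod_\ell(c\,kn_\ell)^{\rho_{\ell-1}}$ for some $c\in[1/12,12]$, for every $k\geq2$. The bounds match in this sense, so their ratio is still exponential in the size of a largest routing tree. We have not determined the best constants. On general graphs, we also have no matching lower bound when some edges have only two or three segments.

\begin{thebibliography}{99}

\bibitem{bihan} F.~Bihan. Irrational mixed decomposition and sharp fewnomial bounds for tropical polynomial systems. \emph{Discrete \& Computational Geometry}, 55, 2016. arXiv:1410.7905.

\bibitem{cai} J.~Cai, K.-N.~Nguyen, N.~Shrestha, A.~Good, R.~Tu, X.~Yu, S.~Zhe, and T.~Serra. Getting away with more network pruning: From sparsity to geometry and linear regions. In \emph{CPAIOR}, 2023. arXiv:2301.07966.

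\bibitem{goujon} A.~Goujon, A.~Etemadi, and M.~Unser. On the number of regions of piecewise linear neural networks. \emph{Journal of Computational and Applied Mathematics}, 441:115667, 2024.

\bibitem{gs} L.~Gurvits and A.~Samorodnitsky. Bounds on the permanent and some applications. In \emph{FOCS}, 2014. arXiv:1408.0976.

\bibitem{hanin} B.~Hanin and D.~Rolnick. Deep ReLU networks have surprisingly few activation patterns. In \emph{NeurIPS}, 2019. arXiv:1906.00904.

\bibitem{khovanskii} A.~G.~Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem{liu} Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Hou, and M.~Tegmark. KAN: Kolmogorov--Arnold networks. In \emph{ICLR}, 2025.

\bibitem{montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NeurIPS}, 2014.

\bibitem{schoots} N.~Schoots, M.~J.~Villani, and N.~uit de Bos. Relating piecewise linear Kolmogorov Arnold networks to ReLU networks. In \emph{AISTATS}, 2025.

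\bibitem{schrijver} A.~Schrijver. Counting 1-factors in regular bipartite graphs. \emph{Journal of Combinatorial Theory, Series B}, 72:122--135, 1998.

\bibitem{serra} T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam. Bounding and counting linear regions of deep neural networks. In \emph{ICML}, 2018.

\bibitem{sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35:876--879, 1964.

\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{su} Y.~Su and Y.~Liu. Tight asymptotic bounds on the maximum number of linear regions of piecewise-linear Kolmogorov--Arnold networks. arXiv:2611.07973, 2026.

\bibitem{telgarsky} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

\bibitem{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.

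\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Table~\ref{tab:notation} lists the recurring notation. We repeatedly use $m!\geq(m/\eu)^m$ and the elementary inequalities
\begin{equation}\label{eq:elementary}
\sum_{J\subseteq A,\ |J|=m}\ \prod_{g\in J}r_g\leq\frac{r(A)^m}{m!},
\qquad
(1-t)\log(1-t)\geq-t\quad(0\leq t\leq1).
\end{equation}

\begin{table}[ht]
\centering\small
\caption{Recurring notation.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$I$, $H$, $o$ & Inputs, hidden nodes, and output of $G$\\
$k_e$, $k_e^-$ & Segments allowed on $e$; slanted segments of a $k_e$-comb\\
$z_u$, $\tau_{e,i}$ & Node values; listed knots\\
$F$, $Z_G$ & A routing tree; the routing polynomial\\
$h_g$, $A(g)$ & Function computed by a gate; its ancestors\\
$s_j$, $r_g$ & Weights of variables and gates\\
$D(S)$ & Number of common zeros of the gates in $S$\\
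$\rho_\ell$ & $\min\{n_0,\ldots,n_\ell\}$, so that $\rho_0=d$ and $\rho_T=1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Lemma~\ref{lem:generic}}

\begin{proof}
Fix $\varepsilon$. The gradients of the $h_g^\varepsilon$ do not depend on the biases. Their constant terms are obtained from the biases by a triangular linear map with unit diagonal. If the gradients of a subfamily satisfy a nontrivial linear relation, then a common zero forces the constant terms to satisfy the same relation. This confines the biases to a hyperplane. There are finitely many choices of $\varepsilon$ and of the subfamily.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:patterns}}

\begin{proof}
(a) Fix a witness for each pattern, and sort the listed knots of each edge. The slopes $\beta_e+\sum_{i\leq j}c_{e,i}$, for $e\in E$ and $0\leq j<k_e$, can be varied independently. Perturb them so that they are algebraically independent over $\mathbb Q$ and every witness keeps its pattern.

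A pattern selects one slope on each edge. Near its witness, $f$ is affine, and $\sum_{i\in I}\partial_if$ is the sum, over all input--output paths, of the product of the selected slopes. Every edge lies on such a path. Hence different patterns give different integer polynomials in the slopes, and therefore different gradients. The witnesses lie in $M$ different linear regions.

(b) Partition $\R^d$ according to which of the inequalities $z_u(x)>\tau_{uv,i}$ hold. By induction along a topological order, each class is convex and every node value is affine on it. There are finitely many classes, so each linear region $U$ meets the interior of some class. By maximality, $U$ contains that interior. Distinct regions are disjoint, so there are at least $M$ classes. Choose one point in each.

Process the nodes $u\neq o$ in reverse topological order. At $u$, slightly increase the listed knots of its outgoing edges, keeping the other parameters in \eqref{eq:edge} fixed. This changes neither $z_u$ nor the value of an earlier node. At the chosen points, zero values of $z_u-\tau_{uv,i}$ become negative. If the increase is small enough, all nonzero signs are preserved. At the end, the chosen points witness distinct patterns.
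\end{proof}

\subsection{Proof of Theorem~\ref{thm:bezout}}

We first bound the number of cells by the number of vertices.

\begin{lemma}\label{lem:vertex}
In a generic circuit on $\R^N$, let $\mathcal B$ be a set of gates that contains the ancestors of its members and a basic gate for every variable. Let $S_0\subseteq\mathcal B$ have size $N-m$. Let $\Sigma(\mathcal B,S_0)$ be the set of vectors $(\sgn h_g(x))_{g\in\mathcal B}$, $x\in\R^N$, that vanish exactly on $S_0$. Then
\[
|\Sigma(\mathcal B,S_0)|\leq2^m\sum_{J\subseteq\mathcal B\setminus S_0,\ |J|=m}D(S_0\cup J).
\]
\end{lemma}

\begin{proof}
Take $\varepsilon\in\Sigma(\mathcal B,S_0)$ and extend it by zeros to all gates. The polyhedron
\[
P_\varepsilon:=\bigl\{y:\ h_g^\varepsilon(y)=0\ \ (g\in S_0),\quad
\varepsilon_gh_g^\varepsilon(y)\geq0\ \ (g\in\mathcal B\setminus S_0)\bigr\}
\]
contains a point realizing $\varepsilon$. Induction along the gate order shows that $h_g=h_g^\varepsilon$ on $P_\varepsilon$ for all $g\in\mathcal B$. The basic gates bound every coordinate on at least one side. Thus $P_\varepsilon$ contains no line and has a vertex $y$.

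At least $N$ of the defining functions vanish at $y$, and by genericity at most $N$ do. They are indexed by $S_0\cup J$ for some $J\subseteq\mathcal B\setminus S_0$ with $|J|=m$, and $y$ is counted by $D(S_0\cup J)$. For $g\in\mathcal B\setminus J$ we have $\varepsilon_g=\sgn h_g(y)$. Hence $J$, $y$, and the $m$ signs $\varepsilon|_J$ determine $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bezout}]
For a set $S$ of $N$ gates, let $S'$ be the set of its nonbasic gates and put $\Pi(S):=\prod_{g\in S}r_g/\prod_js_j$. We prove the following stronger statement for every $\lambda>0$:
\begin{equation}\label{eq:claim}
\text{if }r_g\leq\lambda\text{ for all }g\in S',\quad\text{then}\quad D(S)\leq\Pi(S)\,2^{-r(S')/\lambda}.
\end{equation}

If $\lambda$ is smaller than every gate weight, the hypothesis forces $S'=\varnothing$. Then either $D(S)=0$, or genericity shows that $S$ has one basic gate for each variable, in which case $D(S)=1=\Pi(S)$. It remains to deduce \eqref{eq:claim} for $\lambda$ from \eqref{eq:claim} for $\lambda/2$.

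Let $S$ satisfy the hypothesis for $\lambda$, and assume $D(S)>0$. Put
\[
Q:=\{g\in S':r_g>\lambda/2\},\qquad m:=|Q|,\qquad S_0:=S\setminus Q.
\]
If $m=0$, the statement for $\lambda/2$ applies to $S$ and is stronger. Suppose $m\geq1$, and put
\[
A:=\bigcup_{g\in S'}A(g),\qquad\mathcal B:=A\cup S_0 .
\]
By admissibility, $r(A)\leq r(S')/12$ and each gate in $A$ has weight at most $\lambda/12$. In particular, $\mathcal B\cap Q=\varnothing$.

The set $\mathcal B$ contains the ancestors of its members. It also contains a basic gate for every $x_j$. Otherwise Definition~\ref{def:circuit} would give $(a_g)_j=0$ for all $g\in\mathcal B\cup Q$. No $h_g^\varepsilon$ with $g\in S$ would then depend on $x_j$, contradicting genericity at a common zero of $S$.

Let $x$ be a common zero of $S$, with full sign vector $\varepsilon$. By genericity, no other gate vanishes at $x$, and $x$ is the only solution of $h_g^\varepsilon=0$, $g\in S$. These equations depend only on $\varepsilon|_A$. Therefore $x\mapsto\varepsilon|_{\mathcal B}$ is an injection into $\Sigma(\mathcal B,S_0)$, and Lemma~\ref{lem:vertex} gives
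\begin{equation}\label{eq:recursion}
D(S)\leq2^m\sum_{J\subseteq A\setminus S_0,\ |J|=m}D(S_0\cup J).
\end{equation}

Put $X:=r(S')/\lambda$ and $\omega_g:=r_g/\lambda\in(1/2,1]$ for $g\in Q$. Every nonbasic gate of $S_0\cup J$ has weight at most $\lambda/2$, and these gates include $S'\setminus Q$. The statement for $\lambda/2$ yields
\[
D(S_0\cup J)\leq\Pi(S)\,\frac{\prod_{g\in J}r_g}{\prod_{g\in Q}\lambda\omega_g}\;4^{-X+\sum_{g\in Q}\omega_g}.
\]
Insert this in \eqref{eq:recursion}, and use \eqref{eq:elementary} with $r(A)\leq\lambda X/12$. We get
\[
\frac{D(S)}{\Pi(S)}\leq4^{-X}\,\frac{X^m}{m!}\prod_{g\in Q}\frac{4^{\omega_g}}{6\omega_g}.
\]
The convex function $4^\omega$ equals $4\omega$ at $\omega=1/2$ and $\omega=1$, so $4^\omega\leq4\omega$ between these points. Since $2/3<\log2$,
\[
\frac{D(S)}{\Pi(S)}\leq4^{-X}\frac{(2X/3)^m}{m!}\leq4^{-X}\eu^{2X/3}\leq2^{-X}.
\]
This proves \eqref{eq:claim}. Taking $\lambda\geq\max_gr_g$ gives the theorem.
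\end{proof}

\subsection{Proof of Proposition~\ref{prop:layer}}

\begin{proof}
For the lower bound, let the $\phi_{ij}$ be $k_{ij}$-combs on pairwise disjoint intervals, and let all $y_i=1/2$. Choose a permutation $\pi$ and one slanted segment of each $\phi_{i\pi(i)}$. Let $x_{\pi(i)}$ be the point where that segment takes the value $1/2$. All other $\phi_{ij}$ vanish near $x_j$, so $x$ is a nondegenerate solution. The $\per(k_{ij}^-)$ choices give distinct solutions.

For the upper bound, each box of the knot grid contains at most one nondegenerate solution, so there are finitely many. Write the $\phi_{ij}$ as in \eqref{eq:edge}, with any superfluous listed knots away from the coordinates of these solutions. Form a circuit with a basic gate $x_j-\tau$ for each listed knot $\tau$ of each $\phi_{ij}$. Add a gate for each equation $i$, whose ancestors are the basic gates of row $i$. Nondegenerate solutions persist under small changes of the biases, so we may assume that the circuit is generic.

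By Sinkhorn's theorem~\cite{sinkhorn}, a positive square matrix can be made doubly stochastic by positive row and column scalings. Choose $s_j,\gamma_i>0$ such that $B_{ij}:=k_{ij}s_j/\gamma_i$ is doubly stochastic. Then $\gamma_i=\sum_jk_{ij}s_j$, so the weight $12\gamma_i$ is admissible for equation $i$. Theorem~\ref{thm:bezout} bounds the number of solutions by
\[
12^N\frac{\prod_i\gamma_i}{\prod_js_j}=12^N\frac{\per(k_{ij})}{\per B}.
\]
Proposition~\ref{prop:gs} with $M=B$, together with \eqref{eq:elementary}, gives $\per B\geq\eu^{-N}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weighted}}

\begin{proof}
Let $C:=\{v\in H:s_v<t_v\}$. Introduce $N=d+|C|$ variables $y_u$, $u\in I\cup C$, with weights $s_u$. Put
\[
\tilde z_u:=y_u\quad(u\in I\cup C),\qquad
\tilde z_v:=\sum_{uv\in E}\phi_{uv}(\tilde z_u)\quad(v\in H\setminus C).
\]
We build a circuit with two kinds of gates. Each listed knot gives a \emph{knot gate} $\tilde z_u-\tau_{uv,i}$ of weight $s_u$. Each $v\in C$ gives an \emph{equation gate} $\sum_{uv\in E}\phi_{uv}(\tilde z_u)-y_v$ of weight $13t_v$.

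To specify ancestors, put $A_u:=\varnothing$ for $u\in I\cup C$. For $v\in H$, in topological order, put
\[
A_v^+:=\bigcup_{uv\in E}\bigl(A_u\cup\{\text{knot gates of }uv\}\bigr),
\]
and set $A_v:=A_v^+$ if $v\notin C$. A knot gate of $uv$ has ancestor set $A_u$. It is basic exactly when $u\in I\cup C$. The ancestors of the equation gate of $v$ are $A_v^+$ and one knot gate of an edge leaving $v$. The latter is basic for $y_v$.

By \eqref{eq:edge} and induction, $\sum_{uv\in E}\phi_{uv}(\tilde z_u)$ is an affine function of the $\sigma(h_g)$ with $g\in A_v^+$ and of variables that have a basic gate in $A_v^+$. Here we use that every edge has a listed knot. So Definition~\ref{def:circuit} is satisfied, with the knot gates in topological order of their tails and the equation gates last.

We check inductively that $r(A_u)\leq s_u/12$ for all $u\in I\cup H$. If this holds for the predecessors of $v\in H$, then
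\[
r(A_v^+)\leq\sum_{uv\in E}\Bigl(\frac{s_u}{12}+(k_{uv}-1)s_u\Bigr)\leq\frac{t_v}{12}.
\]
For $v\notin C$ this is at most $s_v/12$. For $v\in C$, the set $A_v$ is empty, and the ancestors of the equation gate have total weight at most $t_v/12+s_v\leq13t_v/12$. The weights are therefore admissible.

Changing a listed knot changes only the bias of its knot gate. Changing $\alpha_{uv}$ for $v\in C$ changes only the bias of the equation gate of $v$. By Lemma~\ref{lem:generic}, an arbitrarily small perturbation of the KAN makes the circuit generic, and such a perturbation loses no pattern.

Let $S_0$ be the set of equation gates. For a witness $x$, put $y_u:=z_u(x)$ for $u\in I\cup C$. Then $\tilde z_u(y)=z_u(x)$ for all $u\in I\cup H$. Hence the equation gates vanish at $y$, and the signs of the knot gates form the pattern of $x$. The number of patterns is thus at most $|\Sigma(\mathcal N,S_0)|$. Every variable has a basic gate, so Lemma~\ref{lem:vertex} applies with $m=d$. Together with Theorem~\ref{thm:bezout} and \eqref{eq:elementary}, it gives
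\[
|\Sigma(\mathcal N,S_0)|\leq2^d\,\frac{r(\mathcal N\setminus S_0)^d}{d!}\cdot
\frac{\prod_{v\in C}13t_v}{\prod_{u\in I\cup C}s_u}.
\]
Finally, the knot gates have total weight $r(\mathcal N\setminus S_0)\leq\sum_{uv\in E}k_{uv}s_u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of \textup{(a)}]
Put $\kappa_e:=156k_e$ and $\mu_u:=\sum_{v:\,uv\in E}\kappa_{uv}$ for $u\in I\cup H$. Lemmas~\ref{lem:patterns}(b) and~\ref{lem:weighted} give
\begin{equation}\label{eq:psi}
\Rs(G,\mathbf k)\leq\frac1{d!}\inf_{s>0}\Psi(s),\qquad
\Psi(s):=\frac{\bigl(\sum_u\mu_us_u\bigr)^d}{\prod_{i\in I}s_i}
\prod_{v\in H}\max\Bigl\{1,\sum_{u:\,uv\in E}\frac{\kappa_{uv}s_u}{s_v}\Bigr\}.
\end{equation}
We compare this infimum with a flow, the flow with a permanent, and the permanent with $Z_G$.

\emph{Step 1: flows.}
Let $E_H$ be the set of edges ending in $H$. Let $\Omega$ be the compact convex set of nonnegative vectors $(\xi,\theta)\in\R^{I\cup H}\times\R^{E_H}$ with
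\[
\sum_u\xi_u=d,\qquad\theta_v:=\sum_{u:\,uv\in E_H}\theta_{uv}\leq1\quad(v\in H).
\]
Put $\theta_i:=1$ for $i\in I$, and define
\[
\mathcal E(\xi,\theta):=\sum_{u\in I\cup H}\xi_u\log\frac{d\mu_u}{\xi_u}
+\sum_{uv\in E_H}\theta_{uv}\log\frac{\kappa_{uv}\theta_v}{\theta_{uv}}.
\]
This function is continuous on $\Omega$. It is concave because $(a,b)\mapsto a\log(b/a)$ is concave.

For positive numbers $a_j$ and $c\geq0$, Jensen's inequality shows that the maximum of $\sum_j\pi_j\log(ca_j/\pi_j)$ over $\pi\geq0$ with $\sum_j\pi_j=c$ is $c\log\sum_ja_j$. Also $\max_{0\leq c\leq1}c\log a=\log\max\{1,a\}$. Applying these identities to the factors of $\Psi$ gives
\[
\log\Psi(s)=\max_{(\xi,\theta)\in\Omega}\Bigl[\mathcal E(\xi,\theta)
+\sum_{u\in I\cup H}\Bigl(\xi_u+\sum_{v:\,uv\in E_H}\theta_{uv}-\theta_u\Bigr)\log s_u\Bigr].
\]
The bracket is continuous, concave on the compact convex set $\Omega$, and affine in $(\log s_u)_u\in\R^{I\cup H}$. Under these conditions, Sion's minimax theorem~\cite{sion} allows the infimum and the maximum to be exchanged. The infimum of the bracket over $s$ is $-\infty$ unless
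\begin{equation}\label{eq:flow}
\xi_u+\sum_{v:\,uv\in E_H}\theta_{uv}=\theta_u\qquad\text{for all }u\in I\cup H.
\end{equation}
Thus $\inf_s\log\Psi(s)$ is the supremum of $\mathcal E$ over the points of $\Omega$ that satisfy \eqref{eq:flow}.

\emph{Step 2: a permanent.}
Fix such a point. Define matrices $M$ and $B$ with rows indexed by $I\cup H$, and columns indexed by $H$ and by $d$ further \emph{terminal} indices. Their entries are
\[
\begin{array}{lll}
M_{uv}=\eu\kappa_{uv},&B_{uv}=\theta_{uv}&\text{for }uv\in E_H,\\[2pt]
M_{vv}=1,&B_{vv}=1-\theta_v&\text{for }v\in H,\\[2pt]
M_{uj}=\eu\mu_u,&B_{uj}=\xi_u/d&\text{for terminal }j,
\end{array}
\]
and all other entries are zero. The columns of $B$ sum to $1$ by the definition of $\Omega$, and its rows sum to $1$ by \eqref{eq:flow}.

Apply Proposition~\ref{prop:gs}. The entry $(v,v)$ contributes
\[
-(1-\theta_v)\log(1-\theta_v)+\theta_v\log\theta_v\geq\sum_{u:\,uv\in E_H}\theta_{uv}\log\theta_v .
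\]
By \eqref{eq:elementary}, the entry of an edge $uv\in E_H$ contributes at least $\theta_{uv}\log(\kappa_{uv}/\theta_{uv})$. Likewise, the terminal entries of row $u$ together contribute at least $\xi_u\log(d\mu_u/\xi_u)$. Summing gives $\log\per M\geq\mathcal E(\xi,\theta)$. Since $M$ does not depend on $(\xi,\theta)$, Step 1 and \eqref{eq:psi} yield
\[
\Rs(G,\mathbf k)\leq\frac{\per M}{d!}.
\]

\emph{Step 3: routing trees.}
Put $w_e:=\eu\kappa_e\geq1$. Consider a bijection from rows to columns that uses only nonzero entries of $M$. Follow it from each input until it reaches a terminal column. This gives $d$ vertex-disjoint paths in $I\cup H$, some of which may be single nodes. The remaining hidden nodes are permuted among themselves, and they are fixed because $G$ is acyclic. Conversely, each such system of paths arises from exactly $d!$ bijections.

Expanding $\eu\mu_u=\sum_{v:\,uv\in E}w_{uv}$ at the last node $u$ of each path chooses a \emph{final edge} leaving $u$. Hence
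\[
\frac{\per M}{d!}=\sum_L\prod_{e\in L}w_e,
\]
where $L$ ranges over systems of $d$ vertex-disjoint paths in $I\cup H$ starting at the inputs, each with a final edge whose head is unrestricted.

Fix a default outgoing edge at every node other than $o$. Given $L$, select at each node of its paths the unique outgoing edge in $L$, and select the default edge elsewhere. Following the selected edges from all inputs gives a routing tree $F(L)$ that contains all edges of $L$. We recover $L$ from $F(L)$ and the set of final edges, by following $F(L)$ from each input to the first final edge. A routing tree $F$ therefore comes from at most $2^{|F|}$ systems $L$, each of weight at most $\prod_{e\in F}w_e$. So
\[
\Rs(G,\mathbf k)\leq Z_G(2\mathbf w)=Z_G(312\eu\,\mathbf k)\leq Z_G(850\,\mathbf k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Cut the network into blocks at the indices $0<\ell<T$ with $\rho_\ell<\rho_{\ell-1}$. If a block runs from index $a$ to index $b$, then $\rho:=n_a=\rho_a$ equals $\rho_{\ell-1}$ for all $a<\ell\leq b$. View the block as a KAN on $\R^\rho$ with $n_b$ outputs. A pattern of the whole network consists of one pattern from each block.

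Put $s_a:=1$ and $s_\ell:=12kn_{\ell-1}s_{\ell-1}$ for $a<\ell\leq b$, and give weight $s_\ell$ to the nodes of layer $\ell<b$. Then $s_v=t_v$ at every hidden node of the block. Moreover, $n_\ell s_\ell=12kn_\ell\cdot n_{\ell-1}s_{\ell-1}\geq24n_{\ell-1}s_{\ell-1}$. Summing over the edges of the block,
\[
\sum_{uv}k s_u=\sum_{\ell=a+1}^b\frac{n_\ell s_\ell}{12}\leq\frac{n_bs_b}{11}
=\frac{\rho}{11}\prod_{\ell=a+1}^b12kn_\ell .
\]
By Lemma~\ref{lem:weighted}, the block has at most
\[
\frac{(2\rho/11)^\rho}{\rho!}\prod_{\ell=a+1}^b(12kn_\ell)^\rho\leq\prod_{\ell=a+1}^b(12kn_\ell)^{\rho_{\ell-1}}
\]
patterns, since $2\eu<11$. Multiply over the blocks and apply Lemma~\ref{lem:patterns}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of \textup{(a)}]
Choose pairwise disjoint compact intervals $J_e\subset(0,1)$, and let $\phi_e$ be a $k_e$-comb on $J_e$. Place superfluous listed knots at $-1$.

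Fix a routing tree $F$ and one slanted segment of $\phi_e$ for each $e\in F$. There are $Z_G(\mathbf k^-)$ such choices. Every node of $F$ other than $o$ has exactly one outgoing edge in $F$. Every noninput node $v$ of $F$ has $\delta_v\geq1$ incoming edges in $F$.

We assign values backwards from $\zeta_o:=1/2$. If $uv\in F$ and $\zeta_v\in(0,1)$ is defined, let $\zeta_u\in J_{uv}$ be the interior point of the chosen segment at which
\[
\phi_{uv}(\zeta_u)=\zeta_v/\delta_v .
\]
Put $\zeta_u:=0$ for nodes outside $F$. If $uv\notin F$, then $\zeta_u$ is $0$ or lies in the interval of another edge, so $\phi_{uv}$ vanishes near $\zeta_u$. It follows that
\[
\zeta_v=\sum_{uv\in E}\phi_{uv}(\zeta_u)
\]
for every noninput node $v$, whether or not it belongs to $F$. At the input $x=(\zeta_i)_{i\in I}$ we therefore have $z_v(x)=\zeta_v$ for all $v$.

No $\zeta_u$ is a listed knot of an edge leaving $u$, so $x$ is a witness. Its pattern tells which edges are evaluated on a slanted segment, and on which one. It thus determines $F$ and the chosen segments. The network has at least $Z_G(\mathbf k^-)$ patterns, and Lemma~\ref{lem:patterns}(a) applies.
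\end{proof}

\begin{proof}[Proof of \textup{(b)}]
\emph{Step 1: trading width for knots.}
We use the grouping idea of~\cite{montufar,goujon}. Put
\[
m_\ell:=\lfloor n_\ell/\rho_\ell\rfloor,\qquad K_\ell:=m_{\ell-1}(k-1).
\]
Call a KAN \emph{narrow} if it has widths $(\rho_0,\ldots,\rho_T)$ and $K_\ell$ listed knots per edge in layer $\ell$. The function of any narrow KAN is computed by a KAN with widths $\mathbf n$ and $k$ segments per edge, as follows.

Replace each node of layer $\ell$ by $m_\ell$ copies, noting that $m_0=m_T=1$. Split each edge function of layer $\ell$ into $m_{\ell-1}$ summands with $k-1$ listed knots each. Put the $a$th summand on all edges from the $a$th copy of the tail to the copies of the head. Set unused edges to zero. Each copy then has the value of the original node. If the narrow KAN has shared knots, using the same split for all edges leaving a node keeps them shared.

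\emph{Step 2: a symmetric layer.}
Let $p\geq q\geq1$ and $K\geq1$. We construct a layer $\Phi:\R^p\to\R^q$ with $K$ knots per edge, and $\Bal(p,q)K^p$ open boxes in $(0,1)^p$ with distinct patterns, such that the image of each box contains $(0,1)^q$.

Let $\psi$ be the CPWL function with knots $0,1/K,\ldots,(K-1)/K$ that vanishes on $(-\infty,0]$ and takes the values $0,1,0,1,\ldots$ at $0,1/K,\ldots,1$. It is $K$-Lipschitz. For $j\in[q]$, put
\[
\eta:=\frac1{4pK},\qquad\tau_j:=\frac j{q+1},\qquad
\psi_j(t):=\psi\Bigl(\frac{t-\tau_j}{\eta^j}\Bigr),\qquad W_j:=(\tau_j,\tau_j+\eta^j).
\]
The windows $W_1,\ldots,W_q$ are disjoint and lie in $(0,1)$ in this order. The knots of $\psi_j$ divide $W_j$ into $K$ open intervals, each of which $\psi_j$ maps onto $(0,1)$. Fix $p_1,\ldots,p_q\geq1$ as in the definition of $\Bal(p,q)$, and define
\[
c_j:=\sum_{j'>j}p_{j'}\psi_j(\tau_{j'}),\qquad
\Phi_j(x):=2\Bigl(\sum_{i=1}^p\psi_j(x_i)-c_j\Bigr)-\frac12 .
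\]

Choose a map $\pi:[p]\to[q]$ with $|\pi^{-1}(j)|=p_j$, and for each $i$ choose one of the $K$ intervals of $W_{\pi(i)}$. The products of these intervals are $\Bal(p,q)K^p$ boxes with distinct patterns. On such a box, $\psi_j(x_i)=0$ whenever $\pi(i)<j$. The equation $\Phi_j(x)=y_j$ therefore reads
\begin{equation}\label{eq:triangular}
\sum_{i:\,\pi(i)=j}\psi_j(x_i)=\frac{y_j}2+\frac14-\Delta_j,\qquad
\Delta_j:=\sum_{i:\,\pi(i)>j}\bigl(\psi_j(x_i)-\psi_j(\tau_{\pi(i)})\bigr).
\end{equation}
We have $|\Delta_j|\leq pK\eta^{-j}\eta^{j+1}=1/4$. For $y\in(0,1)^q$, the right side of the equation in \eqref{eq:triangular} thus lies in $(0,1)$. Solve the equations in the order $j=q,\ldots,1$, by making each term on the left equal to the right side divided by $p_j$. This gives a preimage of $y$ in the box.

\emph{Step 3: composition.}
Form a narrow KAN by using Step 2 in layer $\ell$ with $(p,q,K)=(\rho_{\ell-1},\rho_\ell,K_\ell)$. For any choice of one box per layer, pull the output value $1/2$ back through these boxes. Different choices give witnesses of different patterns. Lemma~\ref{lem:patterns}(a) and Step 1 now give
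\[
\Rind(\mathbf n,k)\geq\prod_{\ell=1}^T\Bal(\rho_{\ell-1},\rho_\ell)\,K_\ell^{\rho_{\ell-1}},
\]
which is the first inequality.

For the second, $\Bal(q,q)=q!$ and $\Bal(p,q)/\Bal(p-1,q)=p/\lceil p/q\rceil\geq q/2$ for $p>q$. Hence $\Bal(p,q)\geq(q/\eu)^p$. Also $K_\ell\geq kn_{\ell-1}/(4\rho_{\ell-1})$. We have $n_0=\rho_0$ and $n_T=\rho_T$, and for each $\ell\in[T]$ either $\rho_\ell=\rho_{\ell-1}$ or $\rho_\ell=n_\ell$. Therefore
\begin{equation}\label{eq:shift}
\prod_{\ell=1}^T\Bigl(\frac{n_{\ell-1}}{\rho_{\ell-1}}\Bigr)^{\rho_{\ell-1}}
=\prod_{\ell=1}^T\Bigl(\frac{n_\ell}{\rho_\ell}\Bigr)^{\rho_{\ell-1}}.
\end{equation}
The lower bound is thus at least $\prod_\ell\bigl(kn_\ell/(4\eu)\bigr)^{\rho_{\ell-1}}$, and $4\eu<12$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}

\begin{proof}
We have $4^-=2$, and $k^-\geq k-3\geq2k/5$ for $k\geq5$. Since $Z_G$ has nonnegative coefficients, Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a) give the two bounds. With all weights equal to $w$, the polynomial $Z_G$ has degree $\nu(G)$ in $w$.
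\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharing}}

\begin{proof}
We first derive from known arguments that
\begin{equation}\label{eq:shared}
\prod_{\ell=1}^T\Bigl(\frac{kn_\ell}{2\rho_\ell}\Bigr)^{\rho_{\ell-1}}
\leq\Rsh(\mathbf n,k)\leq
\prod_{\ell=1}^T\Bigl(\frac{\eu kn_\ell}{\rho_\ell}\Bigr)^{\rho_{\ell-1}}.
\end{equation}
The upper bound follows from \eqref{eq:su-sh}, the estimate $\sum_{j\leq\rho}\binom nj\leq(\eu n/\rho)^\rho$, and \eqref{eq:shift}.

For the lower bound, use the folding construction of~\cite{su} in a narrow KAN. In layer $\ell$, apply to every coordinate a zigzag with $K_\ell$ knots that maps each of $K_\ell+1$ subintervals of $(0,1)$ onto $(0,1)$. Average the results over $\rho_\ell$ nonempty groups that partition the coordinates. Each of the $(K_\ell+1)^{\rho_{\ell-1}}$ boxes maps onto $(0,1)^{\rho_\ell}$, and the knots are shared. Pulling back as above, and using Lemma~\ref{lem:patterns}(a) and Step 1 of the proof of Theorem~\ref{thm:lower}(b), gives $\Rsh\geq\prod_\ell(K_\ell+1)^{\rho_{\ell-1}}$. Since $(m_{\ell-1}-1)(k-2)\geq0$,
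\[
K_\ell+1\geq\frac{k(m_{\ell-1}+1)}2\geq\frac{kn_{\ell-1}}{2\rho_{\ell-1}}.
\]
Together with \eqref{eq:shift}, this proves \eqref{eq:shared}. Dividing the bounds of Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(b) by those in \eqref{eq:shared} gives the first assertion, because $12\eu<33$.

For the second assertion, choose $\rho_\ell$ nodes in each layer $\ell$ and a surjection from each chosen set to the next. Every choice gives a different routing tree with $\nu:=\sum_\ell\rho_{\ell-1}$ edges. For $k\geq3$, Theorem~\ref{thm:lower}(a) gives
\[
\Rind(\mathbf n,k)\geq(k-3)^\nu\prod_{\ell=1}^T\binom{n_\ell}{\rho_\ell}\Sur(\rho_{\ell-1},\rho_\ell).
\]
The upper bound in \eqref{eq:su-sh} is a polynomial in $k$ of degree $\nu$ with leading coefficient $\prod_{\ell=0}^{T-1}\binom{n_\ell}{\rho_\ell}=\prod_{\ell=1}^T\binom{n_\ell}{\rho_\ell}$. Divide and let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

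\begin{proof}
The sparse classes contain the dense ones, so both lower bounds follow from the theorem of~\cite{su} quoted before the statement.

A routing tree is the union of its $d$ input--output paths. If all $w_e\geq1$, this gives
\begin{equation}\label{eq:paths}
Z_G(\mathbf w)\leq\prod_{i\in I}\ \sum_{P:\,i\to o}\ \prod_{e\in P}w_e,
\end{equation}
where $P$ ranges over directed paths. For a KAN with $2\sum_ek_e\leq\Lambda$ and $\mathbf w=850\,\mathbf k$, the paths with $j$ edges contribute at most $(425\Lambda)^j$ to each sum. Theorem~\ref{thm:upper}(a) bounds the region count by $\bigl(T(425\Lambda)^T\bigr)^d$.

For a ReLU network, take the graph of its nonzero weights. Absorb neurons that cannot be reached from an input into the biases, and delete neurons that have no path to the output. Add a zero edge from each input to the output if no such edge is present. With preactivations as node values, and each bias placed on one incoming edge, the result is a KAN with all $k_e=2$ and at most $\Lambda+d$ edges.

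A path from a given input through hidden nodes $v_1,\ldots,v_j$ to $v_{j+1}=o$ is determined by $j\leq T$ and the $\lceil j/2\rceil$ edges $v_1v_2,v_3v_4,\ldots$. There are thus at most $(T+1)(\Lambda+d)^{\lceil T/2\rceil}$ such paths, each with at most $T+1$ edges. By Theorem~\ref{thm:upper}(a) and \eqref{eq:paths}, the number of regions is at most
\[
\Bigl(1700^{T+1}(T+1)(\Lambda+d)^{\lceil T/2\rceil}\Bigr)^d=O_{d,T}\bigl(\Lambda^{d\lceil T/2\rceil}\bigr).\qedhere
\]
\end{proof}

\end{document}
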